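# Encoding linearly independent patterns with fewer than N/2 binary intermediate units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three-layer networks of two-state units which translate $N$ linearly independent binary patterns into prescribed outputs are studied for large $N$. For typical outputs, an intermediate code chosen without looking at them needs about $N/2$ units. We show that codes adapted to the outputs do better. With outputs of $N$ bits, $0.472N$ units suffice for every output alphabet. For almost every alphabet $0.416N$ suffice and $0.227N$ do not. With outputs of $\alpha N$ bits, $\alpha\ge1$ fixed, the largest possible saving over $N/2$ is of exact order $N/\sqrt\alpha$ for almost every alphabet.

## 1 Introduction.

A layered network acts as an encoder: its intermediate layer holds a code word for each input pattern, and every output unit is a simple perceptron reading that word. The number of intermediate units measures the compression achieved.

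[Elizalde et al 91] studied this number for $N$ patterns with $N$ input and $N$ output bits. For arbitrary alphabets they gave a three-layer network with $N$ intermediate units, and proved that $\log_2N$ units do not suffice in general. Their proof exhibits two obstructions, one in the inputs and one in the outputs. In their scheme c) the first is removed by assuming the inputs linearly independent, and the second by inserting a further layer of $N$ units. We keep their assumption and ask how many units the second obstruction really costs.

Constructions with about one unit per pattern also appear in [Huang and Huang 91] and, for auto-encoders, in [Melkman et al 20], where logarithmic width is again shown to fail. The capacity of the perceptron [Cover 65] halves this figure. With linearly independent inputs a random code of $(1/2+o(1))N$ bits is enough, and a code fixed in advance cannot be asymptotically shorter for typical outputs. The same value $N/2$ is the bound of [Alon et al 85] for real-valued codes. For two-state units we know of no earlier bound below it.

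We obtain such bounds by adapting the code to the outputs. This idea underlies the learning algorithm of [Grossman et al 88], but here the code is constructed directly. Table 1 lists the results. They hold for large $N$, with no restriction on the size of the weights.

| Output bits | Not enough, almost every alphabet | Enough, almost every alphabet | Enough, every alphabet |
|---|---|---|---|
| $N$ | $0.227N$ | $0.416N$ | $0.472N$ |
| $\lfloor\alpha N\rfloor$ | $\frac N2-\frac{0.42N}{\sqrt\alpha}$ | $\frac N2-\frac{N}{1500\sqrt\alpha}$ | $\frac N2-\frac{N}{60\alpha}$ |

*Table 1: Numbers of binary intermediate units for $N$ linearly independent inputs; $\alpha\ge1$ is fixed.*

In section 2 we reduce the problem to the choice of a code, collect the facts needed about random units, and give the lower bound. Section 3 builds codes from majorities of output bits, first for random and then for arbitrary alphabets. In section 4 a Hebbian code is shown to match the order of the lower bound. Section 5 contains the conclusions, and two auxiliary results are proved in appendixes A and B.

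## 2 The size of the intermediate layer.

### 2.1 Reduction to a choice of code.

We consider the scheme
$$\zeta^\mu\ \longrightarrow\ \sigma^\mu\ \longrightarrow\ S^\mu,\qquad \mu=1,\dots,N,$$
with $\zeta^\mu\in\{\pm1\}^N$ linearly independent, $\sigma^\mu\in\{\pm1\}^H$ and $S^\mu\in\{\pm1\}^M$. Each unit takes the sign of a weighted sum of the preceding layer minus a threshold. No such field may vanish on the alphabet.

Let $S$ be the $N\times M$ matrix with rows $S^\mu$, and let $H(S)$ be the least possible $H$. A property holds for *almost every* $S$ if it holds for a fraction of the $2^{NM}$ matrices tending to one as $N\to\infty$.

By linear independence, the $N$ values of an intermediate unit can be prescribed at will, by solving a linear system for its weights. We therefore identify a unit with a vector in $\{\pm1\}^N$. Let $T$ be the span of the units and the constant vector $\mathbf 1$. A column $y$ of $S$ is *served* if $T$ contains a vector whose signs are $y$. Thus $H(S)$ is the least number of units serving all the columns. Three remarks will be used.

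1. The indicator of a set of patterns can be put in $T$ at the cost of one unit. Once the indicator of $A$ is in $T$, any vector that is $0$ on $A$ and $\pm1$ elsewhere also costs one unit.

2. Say that $\lambda\in\mathbb R^N$ *conforms* to $y$ if $y^\mu\lambda_\mu\ge0$ for all $\mu$. By Gordan's theorem of the alternative, $y$ is served if and only if no nonzero $\lambda\perp T$ conforms to $y$.

3. A column that is not served can be added as a unit. Hence, if $M=O(N)$ and a random construction serves each column with probability $1-o(1)$, uniformly, then with probability $1-o(1)$ a further $o(N)$ units serve all of them.

### 2.2 Random intermediate units.

A *random sign matrix* has independent uniform $\pm1$ entries. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $g$ for a standard Gaussian variable or vector. Positive and negative parts, $g_+$ and $g_-$, are taken entry by entry. The width of a closed cone $K\subset\mathbb R^D$, $K\ne\{0\}$, is
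$$w(K)=\mathbb E\max\{\langle g,\theta\rangle:\ \theta\in K,\ |\theta|=1\}.$$
We use the following case of the lower bound in Theorem II of [Oymak and Tropp 18].

**Lemma 1:** Fix $\varepsilon>0$ and let $\Pi$ be a $d\times D$ random sign matrix, with $\varepsilon D\le d\le D$. With probability tending to one as $D\to\infty$, uniformly in $d$ and in the closed cone $K$,
$$|\Pi\theta|\ge\big(\sqrt d-w(K)-\varepsilon\sqrt D\big)\,|\theta|\qquad\text{for all }\theta\in K.$$

Put $\Psi(t)=\int_0^t\mathbb E|g+s|\,ds$. Differentiation gives
$$\mathbb E(g\mp t)_+^2=\tfrac12(1+t^2)\mp\Psi(t).\tag{2.1}$$
For $0\le\rho<1$ define
$$\gamma(\rho)=\max_{t\ge0}\big[\rho\Psi(t)-t^2/2\big].$$
This function is convex, hence continuous on $(0,1)$. The quantity $\frac12-\gamma(\rho)\ge0$ has the form of the inverse capacity for biased patterns in [Gardner 88].

The function $\mathbb E|g+s|$ is even, is smallest at $s=0$, where it equals $\sqrt{2/\pi}$, and has second derivative $\sqrt{2/\pi}\,e^{-s^2/2}\ge\sqrt{2/\pi}\,(1-s^2/2)$. Therefore, for $t\ge0$,
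$$\Psi(t)\ge\sqrt{2/\pi}\;t,\qquad \Psi(t)\ge\sqrt{2/\pi}\,\Big(t+\frac{t^3}6-\frac{t^5}{120}\Big).\tag{2.2}$$
Optimizing the first bound, and taking $t=0.44$ in the second, we get
$$\gamma(\rho)\ge\rho^2/\pi,\qquad\gamma(1/2)>0.0843.\tag{2.3}$$

The next lemma says that a single unit correlated with a column can replace a number of random units proportional to the number of patterns.

**Lemma 2:** Fix $0\le\rho<1$ and $0<\varepsilon<1/2$. Let $x,y\in\{\pm1\}^D$ and let $\Pi$ be a $d\times D$ random sign matrix. The following hold with probability tending to one as $D\to\infty$, uniformly in $x,y$.

(i) If $d\ge(\frac12+\varepsilon)D$, no nonzero $\lambda$ conforming to $y$ has $\Pi\lambda=0$.

(ii) If $\langle x,y\rangle\ge\rho D$ and $d\ge(\frac12-\gamma(\rho)+\varepsilon)D$, no nonzero $\lambda$ conforming to $y$ has both $\langle x,\lambda\rangle\le0$ and $\Pi\lambda=0$.

**Proof:** We may assume $d\le D$. Widths are estimated in the usual way [Chandrasekaran et al 12]. If $\lambda$ is a conforming unit vector with $\langle x,\lambda\rangle\le0$, then for every $t\ge0$
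$$\langle g,\lambda\rangle\le\langle g-tx,\lambda\rangle\le\Big(\sum_\mu(y^\mu g_\mu-t\,x^\mu y^\mu)_+^2\Big)^{1/2}.$$
By (2.1), the cone in (ii) has
$$w^2\le\tfrac12(1+t^2)D-\Psi(t)\langle x,y\rangle .$$
The best $t$ gives $w^2\le(\frac12-\gamma(\rho))D$. With $t=0$ the condition on $x$ is not used, so the cone in (i) has $w^2\le D/2$. In both cases $\sqrt d-w\ge\varepsilon\sqrt D/2$, and Lemma 1 applies with $\varepsilon/3$. ∎

### 2.3 A counting bound.

**Theorem 1:** For almost every $N\times N$ matrix $S$ we have $H(S)>0.227N$. If $\alpha\ge1$ is fixed and $M=\lfloor\alpha N\rfloor$, then almost every $S$ has
$$H(S)>\Big(\frac12-\frac{0.42}{\sqrt\alpha}\Big)N.$$

**Proof:** Let $H\le hN$ with $h<1/2$, and let $h_2$ be the binary entropy. There are $2^{NH}$ codes. By [Cover 65], each serves at most $2\sum_{i\le H}\binom{N-1}i\le2^{1+Nh_2(h)}$ different columns. The fraction of alphabets that can be encoded is thus at most
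$$2^{\,hN^2+M-MN(1-h_2(h))},$$
which tends to zero when $h/\alpha<1-h_2(h)$. This holds for $\alpha=1$, $h=0.227$. It also holds for $h=\frac12-0.42/\sqrt\alpha$, because $1-h_2(\frac12-\delta)\ge2\delta^2/\ln2$. ∎

The argument applies to the last intermediate layer of any layered network of two-state units, whatever its depth and inputs.

## 3 Codes built from majorities.

For odd $k\ge3$, the correlation between one of $k$ independent uniform signs and their majority is
$$\rho_k=2^{1-k}\binom{k-1}{(k-1)/2}\ \ge\ \sqrt{\frac2{\pi k}},\tag{3.1}$$
the inequality being Wallis's. In particular $\rho_3=1/2$.

### 3.1 Random output sets.

**Theorem 2:** For almost every $N\times N$ matrix $S$ we have $H(S)\le0.416N$.

**Proof:** Split the columns into triples, leaving at most two aside. Take the entrywise majority of each triple as a unit, and add independent random units up to a total of $\lfloor0.4159N\rfloor$.

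Let $y$ belong to a triple with majority $x$. For fixed $\varepsilon>0$, we have $\langle x,y\rangle\ge(\frac12-\varepsilon)N$ with probability tending to one. The other units form a random sign matrix independent of $(x,y)$. For small $\varepsilon$, (2.3) shows that they are numerous enough for Lemma 2(ii), with $\rho=\frac12-\varepsilon$. Remarks 2 and 3 complete the proof. ∎

### 3.2 Arbitrary output sets.

In that proof each majority did two jobs: it helped its own columns, and it acted as a random unit for all the others. For a fixed alphabet nothing guarantees the second. We shall let each unit do the two jobs on different patterns. It will be random on a small block of patterns, and equal to a majority on a large set common to all the units. The groups of columns are supplied by the following lemma, proved in app. A.

**Lemma 3:** For odd $k\ge3$ and $\varepsilon>0$ there is an $L$ with this property. For any $D$, every list of $L$ vectors in $\{\pm1\}^D$ has $k$ members whose majority $x$ satisfies $\langle x,y\rangle\ge(\rho_k-\varepsilon)D$ for each $y$ among these $k$.

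**Theorem 3:** Fix $\alpha\ge1$ and an odd $k>2\alpha$. Uniformly over all $N\times M$ sign matrices $S$ with $M\le\alpha N$,
$$H(S)\le\Big[\frac12-\Big(1-\frac{2\alpha}k\Big)\gamma(\rho_k)+o(1)\Big]N.\tag{3.2}$$
In particular, for large $N$, every such $S$ has $H(S)\le(\frac12-\frac1{60\alpha})N$, and every $N\times N$ sign matrix has $H(S)\le0.472N$.

**Proof:** Fix a small $\varepsilon>0$. Choose a constant $n\ge1/\varepsilon$ so large that Lemma 2(i), with $D=n$ and $d=r:=\lceil(\frac12+\varepsilon)n\rceil$, fails with probability at most $\varepsilon/2$.

Set apart $b=\lceil\alpha N/(kr)\rceil$ disjoint *blocks* of $n$ patterns each. Let $U$ be the set of the remaining patterns. From now on
$$D=|U|=N-bn\ge(1-2\alpha/k)N-n .$$

**a) The groups.** Take the blocks one at a time. Suppose that at least $2^n(L+kr)$ columns are still unassigned when block $B$ is reached. Then $L+kr$ of them have the same restriction $s_B$ to $B$. Apply Lemma 3 repeatedly to their restrictions to $U$. This gives $r$ disjoint groups of $k$ columns, which we assign to $B$. Call their majorities on $U$ $x_{B,1},\dots,x_{B,r}$.

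Since $brk\ge M$, this process leaves fewer than $2^n(L+kr)$ columns unassigned, and each of these gets a unit of its own. For the blocks that receive no groups, choose the sign vectors $s_B$ and $x_{B,i}$ arbitrarily.

**b) The units.** All the random sign matrices below are independent. We put the following vectors in $T$.

- For each block $B$, its indicator, and $s_B$ extended by zeros.
- For each block $B$ and $i\le r$, a vector $v_{B,i}$. On $B$ it is the $i$-th row of an $r\times n$ random sign matrix $\Pi_B$. On $U$ it is $x_{B,i}$. On the other blocks it is zero.
- The rows, extended by zeros, of a $d\times D$ random sign matrix $\Pi_U$ on $U$, where $d=\lceil(\frac12-\gamma(\rho_k-\varepsilon)+\varepsilon)D\rceil$.
- The rows of an $\lceil\varepsilon N\rceil\times N$ random sign matrix $\Pi_0$.

The indicator of $U$ is then in $T$ as well, so by remark 1 each vector costs one unit. The total is
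$$2b+br+d+\lceil\varepsilon N\rceil+O(1)\le\frac N2-\gamma(\rho_k-\varepsilon)D+5\varepsilon N+O(1).\tag{3.3}$$

**c) Serving a column.** Let $y$ belong to group $i$ of block $B$. Call a block $B'$ *bad* if the kernel of $\Pi_{B'}$ contains a nonzero vector conforming to $y$ on $B'$. Blocks are bad independently, each with probability at most $\varepsilon/2$. With probability tending to one, therefore:

- the bad blocks lie in a set $Q$ of $\lceil\varepsilon N\rceil$ patterns, chosen independently of $\Pi_0$;
- the conclusion of Lemma 2(i) holds for $\Pi_0$ and $y$, both restricted to $Q$;
- the conclusion of Lemma 2(ii) holds for $\Pi_U$, $x_{B,i}$ and $y$ restricted to $U$.

Assume all three, and let $\lambda\perp T$ conform to $y$. On $B$ we have $s_B=y$, so every entry of $v_{B,i}+s_B$ there is $0$ or $2y^\mu$. Hence
$$0=\langle v_{B,i}+s_B,\lambda\rangle\ \ge\ \langle x_{B,i},\lambda_U\rangle .$$
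Since also $\Pi_U\lambda_U=0$, it follows that $\lambda_U=0$.

Orthogonality to the vectors $v_{B',i'}$ now reads $\Pi_{B'}\lambda_{B'}=0$ for every block $B'$. Thus $\lambda$ vanishes on all the blocks that are not bad, and is supported on $Q$. Finally $\Pi_0\lambda=0$ gives $\lambda=0$. By remark 2, $y$ is served.

Remark 3 and (3.3) give (3.2), since $\varepsilon$ is arbitrary. For $\alpha=1$ take $k=3$. By (2.3) the coefficient of $N$ is then below $\frac12-0.0843/3=0.4719$ for large $N$. For general $\alpha$ take an odd $k$ between $4\alpha$ and $4\alpha+2\le6\alpha$. By (2.3) and (3.1),
$$\Big(1-\frac{2\alpha}k\Big)\gamma(\rho_k)\ge\frac1{\pi^2k}\ge\frac1{6\pi^2\alpha}>\frac1{60\alpha}.\qquad∎$$

The hypothesis on the inputs can be relaxed a little. If they are distinct and have rank $N-s$, then $H(S)+s$ units suffice. Prescribe the code on $N-s$ independent patterns, and shift the thresholds slightly so that no field vanishes on the others. For each remaining pattern $\zeta^\nu$ add the unit $\operatorname{sign}(\langle\zeta^\nu,\zeta\rangle-N+1)$, which fires on that pattern alone. With large output weights it imposes $S^\nu$.

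## 4 Many output units.

For large $\alpha$, Theorem 3 saves an amount of order $N/\alpha$, whereas Theorem 1 leaves room for $N/\sqrt\alpha$. For random alphabets the second order is the true one.

The construction gives random code words to half of the patterns. These single out a preferred weight vector for each output unit, namely the Hebbian one [Hopfield 82]. The code words of the other half are then tilted towards all these vectors at once.

**Theorem 4:** Fix $\alpha\ge1$ and let $M=\lfloor\alpha N\rfloor$. For almost every $S$,
$$\frac{N}{1500\sqrt\alpha}\ \le\ \frac N2-H(S)\ \le\ \frac{0.42\,N}{\sqrt\alpha}.$$

**Proof:** The second inequality is Theorem 1. For $\alpha\le500$ the first follows from Theorem 3, so let $\alpha>500$. We may take $N$ even, since one extra pattern costs at most one unit. Subscripts 1 and 2 will refer to the two halves of the set of patterns. Put
$$\tau_0=\frac1{6\pi\sqrt\alpha},\qquad H=\Big\lceil\Big(\frac12-\frac{\tau_0}8\Big)N\Big\rceil,\qquad\kappa=\frac1{3\sqrt{NM}}.$$

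**a) The code.** The code words of the first half are the rows of an $\frac N2\times H$ random sign matrix $X_1$. Define the $H\times M$ matrix
$$V=\kappa X_1^{\mathsf T}S_1 .$$
When $p$ and $q$ grow proportionally, a $p\times q$ random sign matrix has norm $(1+o(1))(\sqrt p+\sqrt q)$ with probability tending to one [Yin et al 88]. Hence $\|V\|<1$ with probability tending to one. If this fails we reset $V=0$.

For $\mu$ in the second half, multiply each $S^\mu_j$ by the absolute value of an independent standard Gaussian. As $S$ is random, this produces a standard Gaussian vector $Z^\mu\in\mathbb R^M$ with signs $S^\mu$. With further independent standard Gaussian vectors $\tilde Z^\mu\in\mathbb R^H$, set
$$u^\mu=VZ^\mu+(I-VV^{\mathsf T})^{1/2}\tilde Z^\mu,\qquad\sigma^\mu=\operatorname{sign}u^\mu .\tag{4.1}$$

**b) The code as seen by one column.** Fix the $j$-th column $y$ of $S$, and multiply each code word by $y^\mu$. Call the two resulting matrices $A_1$ and $\hat A_2$. Let $v$ be the $j$-th column of $V$. Unless $V$ was reset,
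$$v=\kappa A_1^{\mathsf T}\mathbf 1 .\tag{4.2}$$
Let $z$ be the vector with entries $z_\mu=|Z_j^\mu|$. The following is proved in app. B.

**Lemma 4:** There is a matrix $A_2$ such that $\Pi=(A_1^{\mathsf T},A_2^{\mathsf T})$ is an $H\times N$ random sign matrix independent of $z$, and such that, with probability tending to one,
$$\hat A_2=A_2+\sqrt{2/\pi}\;z\,v^{\mathsf T}+R,\qquad\|R\|\le\frac{\sqrt N}{10\alpha}.$$

Suppose that this holds, together with (4.2), and that $y$ is not served. By remark 2 there is a nonzero $\lambda\ge0$ with $A_1^{\mathsf T}\lambda_1+\hat A_2^{\mathsf T}\lambda_2=0$. Put
$$m(\lambda_2)=\sqrt{2/\pi}\;\kappa\langle z,\lambda_2\rangle,\qquad\theta=\big(\lambda_1+m(\lambda_2)\mathbf 1,\ \lambda_2\big).$$
By (4.2), $\Pi\theta=-R^{\mathsf T}\lambda_2$. Hence
$$|\Pi\theta|\le\frac{\sqrt N}{10\alpha}\,|\theta| .\tag{4.3}$$
Moreover, $\theta$ is a nonzero element of the cone
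$$K=\{\theta:\ \theta_2\ge0,\ \ \theta_1\ge m(\theta_2)\mathbf 1\},$$
which depends only on $z$.

**c) The width of the cone.** For $\theta\in K$,
$$\langle g_1,\theta_1\rangle\le\langle(g_1)_+,\theta_1\rangle-m(\theta_2)\langle(g_1)_-,\mathbf 1\rangle .$$
With $\tau=\sqrt{2/\pi}\,\kappa\langle(g_1)_-,\mathbf 1\rangle$, this gives
$$\langle g,\theta\rangle\le\big(|(g_1)_+|^2+|(g_2-\tau z)_+|^2\big)^{1/2}|\theta| .$$
Now $\mathbb E|\tau-\tau_0|\to0$, and $|z|=O(\sqrt N)$ with probability tending to one. Replacing $\tau$ by $\tau_0$ therefore changes the resulting bound on $w(K)$ by $o(\sqrt N)$.

By (2.1) and (2.2), $\mathbb E(g-t)_+^2\le\frac12-\sqrt{2/\pi}\,t+\frac12t^2$ for $t\ge0$. The law of large numbers for $z$ then gives, with probability tending to one,
$$w(K)^2\le\frac N4+\frac N2\Big(\frac12-\frac{2\tau_0}\pi+\frac{\tau_0^2}2\Big)+o(N)\le\Big(\frac12-\frac{\tau_0}4\Big)N .$$
Consequently
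$$\sqrt H-w(K)\ge\frac{\tau_0N/8}{\sqrt{2N}}>\frac{\sqrt N}{214\sqrt\alpha}.$$
For $\alpha>500$ we have $214\sqrt\alpha<10\alpha$. By Lemma 1, with probability tending to one no nonzero $\theta\in K$ satisfies (4.3).

Each column is thus served with probability $1-o(1)$. By remark 3, almost every $S$ has $H(S)\le(\frac12-\frac{\tau_0}8+o(1))N$. Since $\tau_0/8>1/(151\sqrt\alpha)$, the theorem follows. ∎

## 5 Conclusions.

For linearly independent inputs, the two intermediate layers of scheme c) in [Elizalde et al 91] can be replaced by a single layer of at most $0.472N$ two-state units, for every output alphabet and all large $N$. In general no scheme can bring the last intermediate layer below $0.227N$. The perceptron value $N/2$ is therefore not the limit for binary codes. It becomes the limit as the number of outputs per pattern grows, and for random alphabets we have found the order of the correction.

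The results also apply to auto-encoders. Almost every square sign matrix is nonsingular [Komlós 67], so we may take $\zeta^\mu=S^\mu$. Almost every alphabet of $N$ patterns of $N$ bits can thus be reproduced through $0.416N$ binary units, and not through $0.227N$.

We have not determined the optimal constants. Nor do we know whether the saving for the worst alphabet is of order $N/\alpha$, of order $N/\sqrt\alpha$, or in between. The sizes of the weights, and with them the behaviour of these networks at finite temperature, remain to be studied.

## A Appendix: Proof of Lemma 3.

Regard the vectors as $\pm1$ random variables, by evaluating them at a uniformly chosen coordinate. Suppose that there are arbitrarily long lists with no suitable $k$ members.

Fix $\ell\ge k$. For each $q\le\ell$, colour the increasing $q$-tuples of a list by their joint law, with probabilities rounded to multiples of $1/\ell$. By Ramsey's theorem, a long enough list contains $\ell$ variables among which, for each $q$, all increasing $q$-tuples have the same colour.

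Let $\ell\to\infty$ along a subsequence on which the law of every initial segment converges. In the limiting sequence $Y_1,Y_2,\dots$, all increasing $q$-tuples have the same law, for every $q$. By the theorem of de Finetti and Ryll-Nardzewski [Kallenberg 05, Theorem 1.1], such a sequence is a mixture of independent identically distributed sequences.

Consider independent signs of common mean $u$. By symmetry, each of $Y_1,\dots,Y_k$ has correlation
$$\frac1k\,\mathbb E|Y_1+\dots+Y_k|$$
with their majority. The derivative of this quantity with respect to $u$ is $\mathbb E\operatorname{sign}(Y_2+\dots+Y_k)$, with $\operatorname{sign}0=0$, and it has the sign of $u$. The correlation is therefore at least its value $\rho_k$ at $u=0$, and the same holds for any mixture.

For large $\ell$ in the subsequence, the first $k$ selected variables then all have correlation at least $\rho_k-\varepsilon$ with their majority. This is a contradiction. ∎

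## B Appendix: Proof of Lemma 4.

### B.1 The coupling.

Condition on $X_1$ and $S_1$. By (4.1), $u^\mu$ is standard Gaussian and its covariance with $Z_j^\mu$ is $v$. Hence $u^\mu-Z_j^\mu v$ is independent of $Z_j^\mu$ and has law $\mathcal N(0,I-vv^{\mathsf T})$. This law is symmetric, so both statements remain true after multiplication by $y^\mu=\operatorname{sign}Z_j^\mu$.

Put $a=|v|<1$, $e=v/a$ (any unit vector if $a=0$), and $\beta=1-\sqrt{1-a^2}\le a^2$. Since $(I-\beta ee^{\mathsf T})^2=I-vv^{\mathsf T}$, we can write
$$y^\mu u^\mu=p^\mu+z_\mu v-\beta\xi_\mu e,\qquad\xi_\mu=\langle p^\mu,e\rangle .\tag{B.1}$$
Here the $p^\mu$ are independent standard Gaussian vectors, independent of $z$, $X_1$ and $S_1$. Let $A_2$ have rows $\operatorname{sign}p^\mu$. Then $\Pi$ has the stated law.

The entries of $A_1^{\mathsf T}\mathbf 1$ are independent sums of $N/2$ uniform signs. By (4.2), the law of large numbers and the usual tail bounds, with probability tending to one
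$$a^2\le\frac{1+o(1)}{36\alpha},\qquad\max_i|e_i|\le\frac{\ln N}{\sqrt N},\qquad\max_\mu z_\mu\le\ln N,\tag{B.2}$$
$$\max_\mu|\xi_\mu|\le\ln N,\qquad|\xi|^2=(1+o(1))\frac N2 .\tag{B.3}$$
From now on we condition on $z$ as well, and assume (B.2). We do not condition on $\xi$.

### B.2 The remainder.

For a matrix $G$ with independent centred entries, [Latała 05] gives, with an absolute constant $C$,
$$\mathbb E\|G\|\le C\Big[\max_\mu\Big(\sum_i\mathbb EG_{\mu i}^2\Big)^{1/2}+\max_i\Big(\sum_\mu\mathbb EG_{\mu i}^2\Big)^{1/2}+\Big(\sum_{\mu,i}\mathbb EG_{\mu i}^4\Big)^{1/4}\Big].$$
Put $\eta=N^{-1/2}\ln^2N$. Suppose that a matrix $F$ of size at most $N\times N$ has independent entries bounded by 2, each nonzero with probability $O(\eta)$. Then
$$\mathbb E\|F-\mathbb EF\|=O(N^{2/5}).\tag{B.4}$$

By (B.1), $\hat A_2-A_2=\Delta+\Delta'$, where
$$\Delta_{\mu i}=\operatorname{sign}(p_i^\mu+z_\mu v_i)-\operatorname{sign}p_i^\mu$$
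and $\Delta'$ collects the sign changes caused by the term $-\beta\xi_\mu e$.

The matrix $\Delta$ satisfies the hypotheses of (B.4), and $\mathbb E\Delta_{\mu i}=\sqrt{2/\pi}\,z_\mu v_i+O(\eta^3)$. Thus, in probability,
$$\big\|\Delta-\sqrt{2/\pi}\,z\,v^{\mathsf T}\big\|=o(\sqrt N).\tag{B.5}$$

The entries of $\Delta'$ are dependent through $\xi$, so we dominate them. For each integer $1\le t\le1+\ln N$, let $F^t_{\mu i}$ be the indicator of the event
$$|p_i^\mu+z_\mu v_i|\le\beta t|e_i| .$$
For fixed $t$ these entries are independent, with means at most $\beta t|e_i|=O(\eta)$, so (B.4) applies to $F^t$.

With $t_\mu=\lfloor|\xi_\mu|\rfloor+1$ we have $|\Delta'_{\mu i}|\le2F^{t_\mu}_{\mu i}$. The norm of a matrix is at most that of any matrix dominating its absolute values, and deleting rows cannot increase it. On the event (B.3), splitting each $F^t$ into its mean and its centred part therefore gives
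$$\|\Delta'\|\le2\beta\Big(\sum_\mu t_\mu^2\Big)^{1/2}+2\sum_t\|F^t-\mathbb EF^t\| .$$
The first term is at most $(4+o(1))\,a^2\sqrt{N/2}$, which by (B.2) is below $\sqrt N/(12\alpha)$ for large $N$. The second has expectation $O(N^{2/5}\ln N)$. Together with (B.5), this gives $\|R\|\le\sqrt N/(10\alpha)$ with probability tending to one. ∎

## References

[Alon et al 85] N. Alon, P. Frankl and V. Rödl, Geometrical realization of set systems and probabilistic communication complexity, *Proc. 26th FOCS* (1985) 277.

[Chandrasekaran et al 12] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.* **12** (2012) 805.

[Cover 65] T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.* **14** (1965) 326.

[Elizalde et al 91] E. Elizalde, S. Gómez and A. Romeo, Encoding strategies in multilayer neural networks, *J. Phys. A* **24** (1991) 5617.

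[Gardner 88] E. Gardner, The space of interactions in neural network models, *J. Phys. A* **21** (1988) 257.

[Grossman et al 88] T. Grossman, R. Meir and E. Domany, Learning by choice of internal representations, *Complex Systems* **2** (1988) 555.

[Hopfield 82] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* **79** (1982) 2554.

[Huang and Huang 91] S.-C. Huang and Y.-F. Huang, Bounds on the number of hidden neurons in multilayer perceptrons, *IEEE Trans. Neural Networks* **2** (1991) 47.

[Kallenberg 05] O. Kallenberg, *Probabilistic Symmetries and Invariance Principles*, Springer (2005).

[Komlós 67] J. Komlós, On the determinant of (0,1) matrices, *Studia Sci. Math. Hungar.* **2** (1967) 7.

[Latała 05] R. Latała, Some estimates of norms of random matrices, *Proc. Amer. Math. Soc.* **133** (2005) 1273.

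[Melkman et al 20] A. A. Melkman, S. Guo, W.-K. Ching, P. Liu and T. Akutsu, On the compressive power of Boolean threshold autoencoders, arXiv:2004.09735.

[Oymak and Tropp 18] S. Oymak and J. A. Tropp, Universality laws for randomized dimension reduction, with applications, *Inf. Inference* **7** (2018) 337; arXiv:1511.09433.

[Yin et al 88] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, *Probab. Theory Related Fields* **78** (1988) 509.
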